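# The Price of Convergence in Collaborative Imputation of Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative imputation (CIMD) fills the missing cells of a time series by gradient descent on their violations of dependency models. We ask how accurate the filling is when the models are exactly right. We consider a stationary Gaussian signal, with nonzero spectral eigenvalues bounded above and below, plus white noise of variance $\varepsilon\to0$. Each model predicts one cell from all the others, and its residual is assumed to vanish with $\varepsilon$. The missing pattern is stationary and independent of the values.

Started at the mean and stopped after $\lceil1/\varepsilon\rceil$ updates, CIMD is within a constant factor of the optimal mean squared error. Convergence can destroy this accuracy. An optimal error of $\varepsilon^{b+o(1)}$, with $0<b\le1$, becomes $\varepsilon^{2b-1+o(1)}$. For $b<1/2$, the error therefore grows without bound as the data become cleaner. We compute $b$ exactly for groups of sensors reading oversampled band-limited signals under Markov outages.

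## 1 INTRODUCTION

A cell of a multivariate time series can often be predicted from other attributes and nearby timestamps. Collaborative imputation [1] uses one such dependency model per attribute. Its imputation cost $\Theta$ adds up the squared residuals of all the models, and the CIMD algorithm updates all missing cells together to reduce this cost.

The guarantees in [1] concern the optimization: the cost does not increase, and accumulated squared gradients are bounded. They do not compare the filling with the true values. The most favorable case for that comparison is the one without modeling error. *If every dependency model is the true conditional expectation, should CIMD be run to convergence?*

**Example 1.** A sensor reads a Gaussian signal whose spectrum is flat on the lower half of the frequency range and zero elsewhere. The noise variance is $\varepsilon$, and each reading is lost independently with probability $0.3$. As $\varepsilon\to0$, the optimal imputation error tends to zero. So does the error of CIMD, with exact models, after $\lceil1/\varepsilon\rceil$ updates. The error of the filling to which CIMD converges tends to infinity. The same happens at arbitrarily small missing rates if losses come in geometric bursts of mean length two.

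### 1.1 Challenges

The usual comparison of quadratic forms [5] bounds the converged error by $O(1/\varepsilon)$ times the optimum. In our setting this proves neither consistency nor divergence. Counting observations does not settle the matter either, since Example 1 has more observations than the signal needs. The error is governed by rare stretches where observations are sparse, and we must find the most likely stretch that hides a signal of a given size.

### 1.2 Contributions

We work with exact, fixed models under the Gaussian assumptions of Section 2.

1. For every stationary missing pattern, early stopping is optimal up to a constant (Proposition 2).
2. When the optimal error tends to zero, the converged error tends to zero **if and only if** the optimal error is $o(\sqrt\varepsilon)$. When the optimal error follows a power law, we find the error exponent at every polynomial stopping time from $1/\varepsilon$ onward (Proposition 3).
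3. The lower bounds at convergence persist for sufficiently long finite windows (Proposition 4). Divergence can also occur with four attributes and purely intratemporal models, at every missing rate (Proposition 5).
4. For band-limited sensor groups under Markov outages, we obtain the exponent and the divergence threshold explicitly (Propositions 9 and 10).

All proofs are in Appendix A.

## 2 PROBLEM STATEMENT

Let $X=(X_{ta})$, with $t\in\mathbb Z$ and $1\le a\le m$, be a centered stationary Gaussian series with spectral density matrix
$$\Sigma(\omega)=S(\omega)+\varepsilon I,\qquad 0<\varepsilon\le1 .$$
We identify a matrix function of $\omega\in[-\pi,\pi]$ with its convolution operator on $\ell^2(\mathbb Z\times\{1,\dots,m\})$, so that $\Sigma$ is the covariance. Let $P(\omega)$ be the orthogonal projection onto the range of $S(\omega)$, and let $P^\perp=I-P$.

The set $M$ of missing cells is random, stationary in time and independent of $X$. Neither its law nor $S$ depends on $\varepsilon$. We write $Y_{MM}$ for the compression of an operator $Y$ to $\ell^2(M)$.

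**Definition 1 (Exact models and imputation cost).** The exact dependency model of a cell is its conditional expectation given all other cells. The residuals of a filling $X'$ under these linear models are $AX'$, where $A=(\operatorname{diag}\Sigma^{-1})^{-1}\Sigma^{-1}$. The imputation cost per timestamp is
$$\Theta(X')=\mathbb E\sum_a(AX')_{0a}^2 .$$

Put $W=A^\top A$. We start the missing cells at their mean, zero. The CIMD update is
$$X'^{(k+1)}_M=X'^{(k)}_M-2\eta\,\big(WX'^{(k)}\big)_M .\tag{1}$$

**Assumption 1.**

- **1.1** The nonzero eigenvalues of $S(\omega)$ lie in a fixed compact subset of $(0,\infty)$.
- **1.2** For each attribute, $d_a=\frac1{2\pi}\int P^\perp_{aa}(\omega)\,d\omega>0$. Equivalently, the residual variance of its exact model tends to zero with $\varepsilon$.
- **1.3** The step size is fixed, with $0<2\eta\le\min_a d_a^2$.

Under Assumption 1, Formula 1 converges to the cost-minimizing filling (see A.1).

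**Definition 2 (Imputation error).** The error of $X'$ is $\mathbb E\sum_a(X'_{0a}-X_{0a})^2$. We denote it by $R_k(\varepsilon)$ after $k$ updates and by $R_\infty(\varepsilon)$ at convergence. The least error achievable by any method is $R_*(\varepsilon)$.

## 3 IMPUTATION ERROR UNDER GENERAL MISSING PATTERNS

Assumption 1 holds throughout. In Lemma 1 and Proposition 2, all constants, including those in $\asymp$, depend only on $S$ and $\eta$.

### 3.1 Spectral Reduction

Consider uniformly bounded operators $Y$ that depend measurably on $M$ and shift along with it. For these,
$$\tau(Y)=\mathbb E\sum_aY_{(0,a),(0,a)}$$
is a finite trace, so $\tau(YZ)=\tau(ZY)$.

A positive $Y$ on $\ell^2(M)$ has a nondecreasing eigenvalue function $\lambda_Y$ on $(0,\tau(1_M))$, with $\tau(f(Y))=\int f(\lambda_Y)$. We use the min–max principle that $Y\preceq Z$ implies $\lambda_Y\le\lambda_Z$ [17].

The operator $H=(P^\perp)_{MM}$ measures how far a vector supported on missing cells is from the signal space. Define
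$$N(s)=\tau\big(1_{[0,s]}(H)\big),\qquad \Gamma(s)=\int\frac{dN(\lambda)}{\lambda+s},\qquad J(s)=\int_{\lambda>s}\frac{dN(\lambda)}{\lambda}.$$

**Lemma 1.** We have $R_*(\varepsilon)\asymp\varepsilon\Gamma(\varepsilon)$. There are constants $c,C,K>0$ such that, for $1\le k\le\infty$ and $\delta=\varepsilon^2+1/k$,
$$c\,\varepsilon J(K\delta)-\frac Ck\Gamma(\delta)\ \le\ R_k(\varepsilon)\ \le\ C\Big(\varepsilon+\frac1k\Big)\Gamma(\delta).\tag{2}$$

Thus the optimal filling regularizes at level $\varepsilon$, whereas the cost minimizer regularizes only at level $\varepsilon^2$. Stopping after $k$ updates adds $1/k$ to that level.

### 3.2 Early Stopping and Convergence

**Proposition 2.** For $k=\lceil1/\varepsilon\rceil$ and every stationary missing pattern, $R_k(\varepsilon)\le CR_*(\varepsilon)$.

**Proposition 3.** Suppose $R_*(\varepsilon)\to0$ as $\varepsilon\to0$.

(a) For $0<b<1$, we have $R_*=O(\varepsilon^b)$ if and only if $R_\infty=O(\varepsilon^{2b-1})$. The same holds with $o$ in place of $O$. In particular, $R_\infty\to0$ if and only if $R_*=o(\sqrt\varepsilon)$.

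(b) Suppose $R_*=\varepsilon^{b+o(1)}$ with $0<b\le1$. For fixed $\kappa\ge1$ and $k=\lceil\varepsilon^{-\kappa}\rceil$,
$$R_k=\varepsilon^{\,1-(1-b)\min(\kappa,2)+o(1)},\qquad R_\infty=\varepsilon^{\,2b-1+o(1)}.\tag{3}$$

When $b<1$, the error therefore grows roughly like $k^{1-b}$ between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ updates, while the cost keeps falling.

### 3.3 Finite Contexts

A *linear filling* is $X'=YX$, where $Y$ is an operator as in Section 3.1 that keeps the observed cells and computes the missing ones from them.

**Proposition 4.** Fix $\varepsilon$. Let $\Theta_w$ be the cost for the least-squares models that use all other cells within $w$ timestamps. Suppose that linear fillings $X^w$ come within $o(1)$ of the infimum of $\Theta_w$ over linear fillings as $w\to\infty$. Then the lower limit of their errors is at least $R_\infty(\varepsilon)$.

In the next result, the models belong to the class used in [1, Appendix A.9].

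**Proposition 5.** There is a constant $4\times4$ matrix $S$ satisfying Assumptions 1.1 and 1.2 with the following properties. Its exact models use only the current timestamp. If cells are missing independently at any rate $p\in(0,1)$, then $R_*=O(1)$ and $R_\infty\asymp1/\varepsilon$, with constants depending on $p$.

## 4 EXACT THRESHOLDS FOR BAND-LIMITED SERIES

### 4.1 Sensor Groups and Outages

We now compute $b$ when each group of sensors reads one band-limited signal. Groups may be singletons, and their signals may be correlated.

**Assumption 2.**

- **2.1** The attributes are partitioned into groups, and $P(\omega)=\sum_j1_{\{|\omega|\le\pi\rho_j\}}v_jv_j^\top$. Here $\rho_j>0$, and $v_j$ is a real unit vector whose support is exactly group $j$.
- **2.2** The attributes missing at time $t$ are determined by the state of a stationary finite Markov chain with positive transition probabilities. In some state, all attributes are missing.
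- **2.3** Let $O_j$ be the set of times at which group $j$ has an observed cell. Then $\rho_j<q_j:=\mathbb P(0\in O_j)$.

Define
$$\Lambda_j(s)=\lim_{n\to\infty}\frac1n\log\mathbb E\,e^{-s|O_j\cap[1,n]|},\qquad D_j(\theta)=-\frac2\pi\int_0^\infty\frac{\Lambda_j'(\theta t)}{\cosh t}\,dt .\tag{4}$$

To compute $\Lambda_j(s)$, multiply by $e^{-s}$ those columns of the transition matrix in which group $j$ is observed, and take the logarithm of the Perron root. The function $\Lambda_j$ is analytic, convex and 1-Lipschitz, with $\Lambda_j(0)=0$ and $\Lambda_j'(0)=-q_j$. It is nonincreasing, and the all-missing state bounds it from below.

Hence $D_j$ decreases continuously and strictly from $q_j$ to $0$ on $[0,\infty)$. There is a unique $\beta_j>0$ with
$$D_j(2\beta_j)=\rho_j .\tag{5}$$

### 4.2 Signals Hidden by Missing Cells

In the next three lemmas we fix one group and drop the index $j$. Let $\alpha(y)=\operatorname{arcosh}(1/|y|)$ for $|y|<1$, and $\alpha(y)=0$ otherwise. Put $\alpha_h(y)=\alpha(y/h)$. The set $\{\alpha>t\}$ has length $2/\cosh t$, so $\int\alpha_h=\pi h$.

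The first lemma places an almost band-limited vector on the missing times.

**Lemma 6.** Let $h\in\mathbb N+\frac12$ and $0\notin O$, and set
$$\Xi_h=\pi\rho h-\sum_{n\in O\setminus\{0\}}\alpha_h(n).$$
There is a real sequence $y$ supported on $\{|n|<h\}\setminus O$, with $|y_0|=e^{\Xi_h}$, whose Fourier transform is at most $Che^{\pi\sqrt{1+h}}$ in modulus for $\pi\rho<|\omega|\le\pi$.

The second shows that the weight $\alpha_h$ is extremal. Let $\nu_h$ be the law of $h/\cos\phi$, where $\phi$ is uniform on $[0,2\pi]$.

**Lemma 7.** Let $\mu\ne0$ be a finite positive measure of bounded support such that $\delta_0+\mu*\nu_h-\mu$ is a probability measure. Put $u=\alpha_h*\mu$. Every convex Lipschitz function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ satisfies
$$\int_{\mathbb R}\Phi(u)\ \le\ \frac2\pi\int_0^\infty\frac{\Phi'(t)}{\cosh t}\,dt\ \int_{\mathbb R}u .$$

This yields a matching bound on the probability that a large signal can be hidden.

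**Lemma 8.** Let $\theta>0$ and $0<\rho_1<D(\theta)$, and let $T\to\infty$ through the integers. Outside an event of probability at most $e^{-\theta T+o(T)}$, every entire $f$ of exponential type at most $\pi\rho_1$ that is bounded on $\mathbb R$ satisfies
$$|f(0)|\le e^{T}\sup_O|f|+e^{-T}\sup_{\mathbb R}|f| .$$

### 4.3 Error Exponents and Thresholds

**Proposition 9.** Under Assumptions 1 and 2, let $\beta=\min_j\beta_j$. Then $N(s)=s^{\beta+o(1)}$ as $s\to0$. Consequently, $R_*=\varepsilon^{b+o(1)}$ with $b=\min(\beta,1)$, and Formula 3 holds.

**Proposition 10.** Under Assumptions 1 and 2, $R_*\to0$ as $\varepsilon\to0$. Moreover,
$$R_\infty\to0\ \text{ if }\rho_j<D_j(1)\text{ for all }j,\qquad R_\infty\to\infty\ \text{ if }\rho_j>D_j(1)\text{ for some }j .$$

(a) If group $j$ is entirely missing with probability $p=1-q$, independently over time, then
$$D_j(1)=\frac{q}{p^2+q^2}\Big(q+\frac{2p}{\pi}\log(2p^2)\Big).$$

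(b) If an all-missing state repeats with probability $p_0>e^{-\pi\rho_j/2}$ for some $j$, then $R_\infty\to\infty$, however small the missing rate is.

**Example 2 (Example 1 continued).** Here $\rho=1/2$, so the optimal error tends to zero for every $p<1/2$. Part (a) places the threshold for converged CIMD at $p\approx0.25$. At $p=0.3$ it gives $D(1)\approx0.45<\rho$. For geometric bursts of mean length two, $p_0=1/2>e^{-\pi/4}$, and part (b) applies.

## 5 RELATED WORK

**Imputation by residual minimization.** The cost and the algorithm come from [1]. The cost is an unweighted form of Besag's Gaussian pseudo-likelihood [2], minimized over data instead of parameters. Little and Rubin [3] showed that optimizing jointly over parameters and missing values can give inconsistent parameters. That mechanism is absent here, since our models are exact and fixed. Ludwig et al. [4] optimize missing inputs against a frozen network and identify weak coupling to the observations as an obstacle.

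**Misspecification and early stopping.** Converged CIMD is linear prediction under the wrong covariance $W^{-1}$. Bounds of Cleveland's type [5] give $R_\infty\le CR_*/\varepsilon=\varepsilon^{b-1+o(1)}$. Proposition 3 replaces this with the exact exponent $2b-1$. The comparison of stopped gradient descent with ridge regression, used in Lemma 1, is standard [6]. Variance explosion under weak regularization is known at the interpolation threshold for random designs [7]. In Proposition 10 it occurs over a whole range of oversampling ratios.

**Band-limited sampling.** Slepian [8] found the exponential ill-conditioning caused by one contiguous gap. Shah and Urschel [9] study such rates for Fourier submatrices and Vandermonde matrices. For random points in a continuum, there are sampling inequalities [10], singular value bounds [12] and analyses of expected reconstruction risk [13]. Nordio et al. [11] observed a power law for the small eigenvalues by simulation. These works do not give Formula 5 or the error of CIMD.

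Two proof devices are borrowed. Lemma 6 uses the "exponential of semicircle" function of [14]. Lemma 7 uses the classical approach to sharp conjugate-function inequalities through conformal maps and harmonic majorants; see [15], and [16] for a recent use on a half-strip.

## 6 CONCLUSION

Under Assumption 1, exact dependency models let CIMD reach the optimal error up to a constant. It does so after about $1/\varepsilon$ updates, which is the reciprocal of the models' residual variance up to constants. Further updates can lose a polynomial factor and can make the error diverge.

The results concern mean squared error and fixed models. We have not settled the critical case $\rho_j=D_j(1)$, the window length needed in Proposition 4, or the exponent for overlapping sensor groups.

## A PROOFS

### A.1 Proof of Lemma 1

Put $B=\varepsilon\Sigma^{-1}$ and $\Delta=(\operatorname{diag}B)^{-2}$, so that $W=B\Delta B$. We have $P^\perp\preceq B\preceq I$, and Assumption 1.1 gives
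$$B\asymp P^\perp+\varepsilon I,\qquad B^2\asymp P^\perp+\varepsilon^2I .$$
The conditional covariance of the missing cells given the observed ones is $\varepsilon(B_{MM})^{-1}$. Taking its trace yields $R_*\asymp\varepsilon\Gamma(\varepsilon)$.

By Assumption 1.2, $I\preceq\Delta\preceq(\min_ad_a)^{-2}I$. Hence $B^2\preceq W\preceq CB^2$, and $L=W_{MM}$ satisfies
$$L\succeq H,\qquad L\asymp H+\varepsilon^2I,\qquad 2\eta L\preceq I .\tag{6}$$

Comparison with $B(\omega)^2$ shows that each eigenvalue of $W(\omega)$ is either at least $1$ or at most $C_1\varepsilon^2$. Therefore $W^2\succeq W-C_1\varepsilon^2I$. Since $\Sigma\succeq\varepsilon I$ and $W\Sigma W=\varepsilon B\Delta B\Delta B$,
$$\varepsilon(W-C_1\varepsilon^2I)\preceq W\Sigma W\preceq C\varepsilon W .\tag{7}$$

Solving Formula 1 gives
$$X_M-X'^{(k)}_M=(I-2\eta L)^kX_M+F_k(L)(WX)_M,\qquad F_k(\lambda)=\frac{1-(1-2\eta\lambda)^k}{\lambda}.$$
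By Formula 6, this converges as $k\to\infty$. The limit satisfies the normal equation $(WX')_M=0$, so it minimizes the cost.

Let $E_1$ and $E_2$ be the mean squares per timestamp of the two terms on the right. Then
$$\tfrac12E_2-E_1\le R_k\le2E_1+2E_2 .$$
On the spectrum of $L$ we have $(1-2\eta\lambda)^k\le(1+2\eta k\lambda)^{-1}$ and $F_k(\lambda)\le\min(2\eta k,1/\lambda)$. Thus $F_k(\lambda)\asymp(\lambda+1/k)^{-1}$. Formulas 6 and 7 now give
$$E_1\le C\Gamma(\delta)/k,\qquad E_2=\tau\big(F_k(L)^2(W\Sigma W)_{MM}\big)\le C\varepsilon\Gamma(\delta).$$

For the lower bound, let $\Pi=1_{(2C_1\varepsilon^2,\infty)}(L)$. Since $W\Sigma W\succeq0$,
$$E_2\ \ge\ \tau\big(\Pi F_k(L)^2(W\Sigma W)_{MM}\big)\ \overset{(7)}{\ge}\ \frac\varepsilon2\,\tau\big(\Pi F_k(L)^2L\big).$$
Take $K=\max(1,2C_1)$. Wherever $\lambda_H>K\delta$, Formula 6 and the min–max principle give $\lambda_L>2C_1\varepsilon^2$ and $F_k(\lambda_L)^2\lambda_L\asymp1/\lambda_H$. Hence $E_2\ge c\varepsilon J(K\delta)$. ∎

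### A.2 Proof of Proposition 2

Here $1/k\le\varepsilon$ and $\delta\ge\varepsilon/2$. Lemma 1 gives $R_k\le C\varepsilon\Gamma(\varepsilon/2)\le2C\varepsilon\Gamma(\varepsilon)\asymp R_*$. ∎

### A.3 Proof of Proposition 3

(a) Lemma 1 gives
$$R_\infty(\varepsilon)\le C\varepsilon\Gamma(\varepsilon^2)\le C'R_*(\varepsilon^2)/\varepsilon ,\tag{8}$$
which proves the forward implications.

Conversely, suppose $R_\infty=O(\varepsilon^{2b-1})$. Formula 2 with $k=\infty$ gives $J(s)=O(s^{b-1})$, so
$$N(2s)-N(s)\le2sJ(s)=O(s^b).$$
Since $N(0)\le\varepsilon\Gamma(\varepsilon)\asymp R_*\to0$, there is no atom at zero. Summing over dyadic intervals gives $N(s)=O(s^b)$. As $b<1$, the identity
$$\varepsilon\Gamma(\varepsilon)=\int_0^\infty\frac{N(\varepsilon t)}{(1+t)^2}\,dt\tag{9}$$
yields $R_*=O(\varepsilon^b)$. The same steps work with $o$, using dominated convergence in Formula 9.

(b) By Lemma 1, $\Gamma(s)=s^{b-1+o(1)}$, and so $N(s)\le2s\Gamma(s)=s^{b+o(1)}$. For $0<\gamma<1$,
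$$\begin{aligned}J(s)&\ge\Gamma(s^{1-\gamma})-N(s)/s^{1-\gamma}\\&\ge s^{\,b-1+\gamma(1-b)+o(1)}-s^{\,b-1+\gamma+o(1)} .\end{aligned}$$
The first term dominates because $b>0$. Letting $\gamma\to0$ gives $J(s)\ge s^{b-1+o(1)}$.

Now $\delta\asymp\varepsilon^{\min(\kappa,2)}$. If $\kappa>1$ or $k=\infty$, the term $\Gamma(\delta)/k$ in Formula 2 is negligible, and both bounds equal $\varepsilon\delta^{b-1+o(1)}$. If $\kappa=1$, use Proposition 2 and $R_k\ge R_*$. ∎

### A.4 Proof of Proposition 4

Work in the Hilbert space obtained by completing the operators under $\|Y\|_2^2=\tau(Y^\top Y)$. Represent a linear filling $YX$ by $Z=Y\Sigma^{1/2}$. Its error is $\|Z-\Sigma^{1/2}\|_2^2$, and its cost is $\|AZ\|_2^2$.

Let $\mathcal F$ be the closure of this affine set, and let the bounded operator $Z_\infty$ represent converged CIMD. By the normal equation and the invertibility of $A$, it is the unique minimizer of the cost on $\mathcal F$.

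Let $A_w$ be the residual operator for window $w$. Martingale convergence and $\Sigma\succeq\varepsilon I$ give $\|A_w-A\|_2\to0$.

We may assume that the lower limit of the errors is finite. Along a subsequence attaining it, the representatives $Z_w$ converge weakly to some $Z\in\mathcal F$. For every bounded $Y$,
$$\langle Y,A_wZ_w\rangle=\langle A_w^\top Y,Z_w\rangle\to\langle Y,AZ\rangle .$$
Bounded operators are dense, so near-minimality gives
$$\|AZ\|_2\le\liminf\|A_wZ_w\|_2\le\lim\|A_wZ_\infty\|_2=\|AZ_\infty\|_2 .$$
Thus $Z=Z_\infty$. The claim follows from weak lower semicontinuity of the error. ∎

### A.5 Proof of Proposition 5

Let $u_1=(1,1,0,0)^\top/\sqrt2$ and $u_2=(0,0,1,2)^\top/\sqrt5$. Define $S$ by its pseudoinverse
$$S^+=2u_1u_1^\top+2u_2u_2^\top+u_1u_2^\top+u_2u_1^\top .$$
The timestamps are independent, and $\operatorname{diag}P^\perp=(\frac12,\frac12,\frac45,\frac15)$. Mean imputation gives $R_*=O(1)$. Formula 8, which uses only Lemma 1, then gives $R_\infty=O(1/\varepsilon)$.

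With probability $p^2(1-p)^2$, exactly attributes 1 and 2 are missing at time 0. By their symmetry, $u_1$ is then an eigenvector of $L$. The error along it is $-u_1^\top WX/(u_1^\top Wu_1)$. Writing $y=Bu_1$, its variance is
$$\frac{\varepsilon\,y^\top\Delta B\Delta y}{(y^\top\Delta y)^2}\ \ge\ \frac{\varepsilon\,\|P^\perp\Delta y\|^2}{(y^\top\Delta y)^2}.$$

As $\varepsilon\to0$, we have $y/\varepsilon\to2u_1+u_2$ and $\Delta\to\operatorname{diag}(4,4,\frac{25}{16},25)$. The last two coordinates of the limit of $\Delta y/\varepsilon$ are not proportional to $(1,2)$, so $P^\perp$ does not annihilate it. The variance is therefore at least $c/\varepsilon$. ∎

### A.6 Proof of Lemma 6

For any $h>0$, let $\Omega_h=\mathbb C\setminus\{x\in\mathbb R:|x|\ge h\}$. On this domain put
$$\sigma(z)=\sqrt{h^2-z^2}\quad(\operatorname{Re}\sigma>0),\qquad\varphi(z)=\frac{z}{h+\sigma(z)} .$$
The map $\varphi$ is conformal onto the unit disc, with inverse $\zeta\mapsto2h\zeta/(1+\zeta^2)$. For real $|x|<h$, we have $|\varphi(x)|=e^{-\alpha_h(x)}$.

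For $z=x+it$ and $a=\operatorname{Re}\sigma(z)$, squaring gives $(a^2-t^2)(a^2+x^2)=a^2h^2$. It follows that
$$|t|\le a\le|t|+h,\qquad\text{and}\qquad a^2\le t^2+|t|h\ \text{ if }|x|\ge h .\tag{10}$$

Define
$$f(z)=\Big(\frac{2h}{h+\sigma(z)}\Big)^2e^{\pi\rho\sigma(z)}\prod_{n\in O,\ |n|<h}\frac{\varphi(z)-\varphi(n)}{1-\varphi(n)\varphi(z)} .$$
Set $y_n=f(n)$ for $|n|<h$, and $y_n=0$ otherwise. Then $y$ is real, vanishes on $O$, and has $|y_0|=e^{\Xi_h}$. Since $|h+\sigma|^2\ge h^2+|\sigma|^2\ge|z|^2$,
$$|f(z)|\le4h^2|z|^{-2}e^{\pi\rho a}.$$

For $\pi\rho<\omega<2\pi-\pi\rho$, the residue theorem gives
$$\sum_ny_ne^{-i\omega n}=\frac1{2i}\oint f(z)\,\frac{e^{i(\pi-\omega)z}}{\sin\pi z}\,dz .$$
The contour bounds a large disc with the two half-strips $\{|x|\ge h,\ |t|\le1\}$ removed. As $h$ is a half-integer, the last fraction is at most $Ce^{-\pi\rho|t|}$ in modulus on the contour.

By Formula 10, the contribution of the circular arcs vanishes as the radius grows. On the boundaries of the half-strips $a\le\sqrt{1+h}$, so they contribute at most $Che^{\pi\sqrt{1+h}}$. ∎

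### A.7 Proof of Lemma 7

Linear functions $\Phi$ give equality. After adding one, we may assume that $\Phi$ is nonnegative and nondecreasing.

The function $G_0(z)=\operatorname{arsinh}(ih/z)$ maps the upper half-plane onto the half-strip
$$\mathcal S=\{\zeta:\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<\pi/2\}.$$
Its real part has boundary values $\alpha_h$. Moreover,
$$\operatorname{Im}G_0(z)=\int[\arg(z-t)-\arg z]\,\nu_h(dt),$$
because both sides are bounded and harmonic, with boundary values $\operatorname{sgn}(x)\arcsin\min(1,h/|x|)$.

Put $G(z)=\int G_0(z-t)\,\mu(dt)$ and $\nu=\delta_0+\mu*\nu_h-\mu$. Then
$$\operatorname{Im}G(z)=\int[\arg(z-t)-\arg z]\,\nu(dt)\ \in\ \big[-\pi\nu((-\infty,0)),\ \pi\nu((0,\infty))\big].$$
This interval has length at most $\pi$. By the open mapping theorem, $G+is$ takes values in $\mathcal S$ for some real $s$.

At infinity, $G(z)=ic/z+O(|z|^{-2})$, where $c=h\mu(\mathbb R)=\frac1\pi\int u$. Hence $\operatorname{Im}G$ takes both signs, and $|s|<\pi/2$.

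On the right half-plane, $\Phi(\operatorname{Re}\operatorname{arsinh}\zeta)$ is subharmonic, is continuous up to the boundary, and grows at most logarithmically. It is therefore bounded by the Poisson integral $\mathcal H$ of its boundary values. At $\zeta=it$ these values are $\Phi(\operatorname{arcosh}|t|)1_{\{|t|>1\}}$.

Thus $\mathcal U(z)=\mathcal H(\sinh(G(z)+is))$ is a nonnegative harmonic majorant of $\Phi(\operatorname{Re}G)$. By Fatou's lemma, it dominates the Poisson integral of $\Phi(u)$. Also
$$\sinh(G(iy)+is)=i\sin s+\frac{c\cos s}{y}+O(y^{-2}).$$
Integrating by parts, and then substituting $\sinh t=x\cos s$, we obtain
$$\begin{aligned}\int\Phi(u)&\le\lim_{y\to\infty}\pi y\,\mathcal U(iy)\\
&=c\cos s\int_{|t|>1}\frac{\Phi(\operatorname{arcosh}|t|)}{(t-\sin s)^2}\,dt\\
&=2c\int_0^\infty\Phi'(t)\,\frac{\cos s\,\cosh t}{\sinh^2t+\cos^2s}\,dt\\
&=2c\int_0^\infty\frac{\Phi'(\operatorname{arsinh}(x\cos s))}{1+x^2}\,dx\\
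&\le2c\int_0^\infty\frac{\Phi'(t)}{\cosh t}\,dt .\end{aligned}$$
The last step replaces $\cos s$ by $1$, using that $\Phi'$ is nondecreasing. ∎

### A.8 Proof of Lemma 8

The transition probabilities are positive. Hence there is $C_0$ such that, for nonnegative functions $F$ of the chain up to some time and $F'$ of the chain after that time,
$$C_0^{-1}\,\mathbb EF\,\mathbb EF'\le\mathbb E[FF']\le C_0\,\mathbb EF\,\mathbb EF' .\tag{11}$$
Subadditivity and superadditivity then give, for all $n$ and $s$,
$$\big|\log\mathbb Ee^{-s|O\cap[1,n]|}-n\Lambda(s)\big|\le\log C_0 .\tag{12}$$

Put $\gamma=(D(\theta)-\rho_1)/2$, $\rho_2=\rho_1+\gamma$, $\ell=\lceil T^{1/4}\rceil$ and $h=\ell^2$. Fix $O$, and suppose that some $f$ violates the inequality. We show that $O$ lies in an event of small probability.

*Step 1: localization.* Scale $f$ so that $|f(0)|=e^T$. Then $|f|\le1$ on $O$ and $|f|\le e^{2T}$ on $\mathbb R$. Multiply $f$ by
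$$\Big(\frac{\sin(\pi\gamma z/T)}{\pi\gamma z/T}\Big)^T .$$
The new $f$ has type at most $\pi\rho_2$ and the same value at $0$. It satisfies $|f|\le1$ on $O$, and also for real $|x|\ge C_2T$, where $C_2=e^2/(\pi\gamma)$.

Let $e^U=4h(4h/\gamma)^{2h}$, so that $U=o(T)$. On $\mathbb R$ define $V=(\log|f|-U)_+$. This function is continuous and supported in $[-C_2T,C_2T]$, with $V(0)=T-U$.

*Step 2: a local inequality.* Fix $x$ with $V(x)>0$. The set $O_x=O\cap(x-h,x+h)$ has at most $2h$ points. Put
$$\tilde f(z)=f(z)-\sum_{n\in O_x}f(n)\prod_{n'\in O_x\setminus\{n\}}\frac{\sin\big(\gamma(z-n')/(2h)\big)}{\sin\big(\gamma(n-n')/(2h)\big)} .$$
This function vanishes on $O_x$ and has type at most $\pi\rho_2$. Each denominator is at least $\gamma/(4h)$ in modulus, so the subtracted sum is at most $e^U/2$ on $\mathbb R$. Therefore
$$|\tilde f(x)|\ge\tfrac12e^{U+V(x)},\qquad|\tilde f|\le2e^{U+V}\ \text{ on }\mathbb R .$$

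We have $|\tilde f(z)|\le e^{\pi\rho_2|\operatorname{Im}z|}\sup_{\mathbb R}|\tilde f|$. By Formula 10, $\tilde f(x+z)e^{-\pi\rho_2\sigma(z)}$ is thus bounded on $\Omega_h$. Transfer it to the disc by $\varphi$. The boundary point $e^{i\phi}$ corresponds to $z=h/\cos\phi$, where $\operatorname{Re}\sigma=0$. Jensen's formula gives
$$V(x)-(V*\nu_h)(x)\le\pi\rho_2h+\log4-\sum_{n\in O}\alpha_h(n-x).$$

Divide $\mathbb R$ into blocks $[i\ell,(i+1)\ell)$. Let $r_i$ be the fraction of the integers of block $i$ that lie in $O$, and let $r$ be the corresponding step function. Since $\alpha_h(y)$ decreases in $|y|$,
$$\sum_{n\in O}\alpha_h(n-x)\ge\int r(y)\,\alpha_h(|y-x|+\ell)\,dy\ge(\alpha_h*r)(x)-2\int_0^\ell\alpha_h .$$
The last integral is $O(\ell\log\ell)=o(h)$. For large $T$ we conclude that
$$V-V*\nu_h\le\alpha_h*\big(D(\theta)-r\big)\qquad\text{on }\{V>0\}.\tag{13}$$

*Step 3: summation.* Run a random walk from $0$ with step law $\nu_h$, and stop it when $V=0$. The stopping time has finite mean, because $V$ has bounded support and the steps are unbounded.

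Let $\mu$ be the expected occupation measure before stopping. Then $\delta_0+\mu*\nu_h-\mu$ is the law of the stopped position. Put $u=\alpha_h*\mu$. Integrating Formula 13 against $\mu$ gives
$$T-U\le\int u\,\big(D(\theta)-r\big).$$

Define $\mathcal I(r)=\sup_{s\ge0}(-sr-\Lambda(s))\ge0$. Then $-\theta ur\le\Lambda(\theta u)+\mathcal I(r)$. Lemma 7 with $\Phi(t)=\Lambda(\theta t)$ gives $\int\Lambda(\theta u)\le-\theta D(\theta)\int u$. The terms in $\int u$ cancel, leaving
$$\theta(T-U)\le\sum_i\ell\,\mathcal I(r_i).\tag{14}$$
The sum runs over the $O(T/\ell)$ blocks that meet $[-C_2T-h,\,C_2T+h]$. This event no longer involves $f$.

*Step 4: probability.* Formula 12 and Chernoff's bound give $\mathbb P(r_i=n/\ell)\le C_0e^{-\ell\mathcal I(n/\ell)}$. Hence $\mathbb Ee^{\ell\mathcal I(r_i)}\le C_0(\ell+1)$. By Formula 11,
$$\mathbb E\exp\Big(\sum_i\ell\,\mathcal I(r_i)\Big)\le\big(C_0^2(\ell+1)\big)^{O(T/\ell)}=e^{o(T)} .$$
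Markov's inequality bounds the probability of Formula 14 by $e^{-\theta T+o(T)}$. ∎

### A.9 Proof of Proposition 9

By Assumption 2.1, $H$ is a direct sum over the groups, so it suffices to treat one group. Write $\Pi_s=1_{[0,s]}(H)$.

*Lower bound.* Approximate $\alpha$ from below in $L^1$ by step functions, and apply Formulas 11 and 12 on each step. The Riemann sums of $\alpha$, with the origin omitted, converge because $\alpha$ is integrable and monotone on each side. For every real $\theta$, this gives
$$\frac1h\log\mathbb E\big[e^{\theta\Xi_h}\mid0\notin O\big]\to\Psi(\theta):=\pi\rho\theta+\int_{-1}^1\Lambda(\theta\alpha(y))\,dy .$$
Since $\{\alpha>t\}$ has length $2/\cosh t$, we have $\Psi(\theta)=\pi\theta(\rho-D(\theta))$.

The function $\Psi$ is convex and differentiable. It vanishes at $0$ and $2\beta$ and is negative between them, so $d=\Psi'(2\beta)>0$.

For a finite differentiable limit $\Psi$, the Gärtner–Ellis theorem [18] gives every neighborhood of $\Psi'(\theta)$ probability at least $e^{-h(\theta\Psi'(\theta)-\Psi(\theta))-o(h)}$ under the law of $\Xi_h/h$. For fixed $0<\gamma<d/2$, it follows that
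$$\mathbb P\big(0\notin O,\ \Xi_h\ge(d-\gamma)h\big)\ge e^{-2\beta dh-o(h)} .$$

Given a small $s$, take the least half-integer $h$ with $e^{-2(d-2\gamma)h}\le s$. On the event above, Lemma 6 provides a unit vector $x=y\otimes v/\|y\|$ in $\ell^2(M)$ with
$$\langle x,Hx\rangle\le e^{-2(d-\gamma)h+o(h)}\le s/2 .$$
Hence $\langle x,\Pi_sx\rangle\ge1/2$. The vector $x$ is supported on the $2h$ timestamps in $(-h,h)$, and the expected trace of $\Pi_s$ over them is $2hN(s)$. Therefore
$$N(s)\ge\frac{1}{4h}\,e^{-2\beta dh-o(h)}=s^{\beta d/(d-2\gamma)+o(1)} .$$
Now let $\gamma\to0$.

*Upper bound.* Fix $0<\theta<2\beta$ and $\rho<\rho_1<D(\theta)$. Call a time $t$ *good* if $O-t$ lies outside the exceptional event of Lemma 8, and *bad* otherwise.

For $x\in\ell^2(M)$, write $Px=f\otimes v$. The sequence $f$ extends to a square-integrable entire function of type at most $\pi\rho$. At an observed cell $(n,a)$ we have $v_af(n)=-(P^\perp x)_{na}$. Thus
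$$\sum_{n\in O}|f(n)|^2\le C\langle x,Hx\rangle,\qquad\sum_{n\in\mathbb Z}|f(n)|^2\le\|x\|^2 .$$

Put
$$\psi(z)=\frac{\sin(\pi(\rho_1-\rho)z)}{\pi(\rho_1-\rho)z},\qquad f_t(z)=f(z)\psi(z-t).$$
The type of $f_t$ is at most $\pi\rho_1<\pi$, so the sampling theorem gives $\sup_{\mathbb R}|f_t|^2\le\sum_n|f_t(n)|^2$. At a good time, Lemma 8 yields
$$|f(t)|^2\le2e^{2T}\sum_{n\in O}|f_t(n)|^2+2e^{-2T}\sum_{n\in\mathbb Z}|f_t(n)|^2 .$$
Sum over good $t$, using $\sum_n\psi(n)^2<\infty$ and $x=Px+P^\perp x$. We obtain
$$\|1_{\rm good}\,x\|^2\le C_3\big(e^{2T}\langle x,Hx\rangle+e^{-2T}\|x\|^2\big).$$

Take the largest integer $T$ with $C_3e^{2T}s\le1/4$. For small $s$, every $x$ in the range of $\Pi_s$ then has at least half of its squared norm at bad times. By the trace property,
$$N(s)\le2\tau(\Pi_s1_{\rm bad}\Pi_s)\le2\tau(1_{\rm bad})\le2me^{-\theta T+o(T)}=s^{\theta/2+o(1)} .$$
Letting $\theta\to2\beta$ proves $N(s)=s^{\beta+o(1)}$.

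Finally, Formula 9 and Lemma 1 give $R_*=\varepsilon^{\min(\beta,1)+o(1)}$, and Proposition 3(b) applies. ∎

### A.10 Proof of Proposition 10

Since $D_j$ is strictly decreasing, Formula 5 shows that $\beta_j-\frac12$ has the sign of $D_j(1)-\rho_j$. Proposition 9 then gives the three limits.

(a) Here $\Lambda_j(s)=\log(p+qe^{-s})$. Substituting $x=e^{-t}$ in Formula 4,
$$\begin{aligned}D_j(1)&=\frac4\pi\int_0^1\frac{qx\,dx}{(p+qx)(1+x^2)}\\
&=\frac{4q}{\pi(p^2+q^2)}\int_0^1\Big(\frac{px+q}{1+x^2}-\frac{pq}{p+qx}\Big)dx\\
&=\frac{q}{p^2+q^2}\Big(q+\frac{2p}\pi\log(2p^2)\Big).\end{aligned}$$

(b) Staying in the all-missing state shows that $\Lambda_j(s)\ge\log p_0$ for all $s\ge0$. Therefore
$$D_j(1)\le-\frac2\pi\int_0^\infty\Lambda_j'(t)\,dt\le\frac2\pi\log\frac1{p_0}<\rho_j ,$$
and $R_\infty\to\infty$. ∎
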